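# Short Proofs for Inductive Inference by Popperian and Reliable Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Machines that learn programs for functions in the limit are considered, under the requirement that their conjectures be refutable or their convergence trustworthy. The exact tradeoff between anomalies and mind changes found by Case, Jain and Ngo Manguelle is proved in full by one simulation and one adversary argument. Their principal separations, between restrictions imposed on the recursive functions and on all total functions, are proved without recursion theorems, simple sets or cancellation arguments. The same methods answer their two open questions.

## 1 Introduction

Suppose the outcome of experiment number $x$ is a natural number $f(x)$. A learner reads $f(0), f(1), \ldots$ and proposes programs for $f$. It **Ex**-identifies $f$ if its proposals settle on one correct program [9]. It **Bc**-identifies $f$ if almost all of them are correct [1, 6]. One may tolerate some errors, called *anomalies*, and one may limit the number of *mind changes* [4, 6].

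A wrong program that always halts can be refuted by experiment. Case, Jain and Ngo Manguelle [5] studied *Popperian* learners, whose proposals must be total. They also studied *reliable* learners [4, 13], which may converge only when they succeed. Their main result, announced in their abstract, determines exactly when anomalies can be traded for mind changes [5, Corollary 2]. Their introduction also singles out results showing that a restriction costs much more when it must hold on nonrecursive inputs [5, Theorems 17, 21, 22 and Corollaries 4, 9]. We prove all of these from the definitions. We know of no later proofs, so our comparisons are with the originals.

Section 4 proves the tradeoff. In [5] the finite cases come from Theorems 9 and 10, the latter through three auxiliary definitions and two claims, one of them left unproved. The remaining cases draw on Theorems 2, 3, 6, 7 and 8, Corollary 1, and a lower bound quoted from [6]. We keep two ideas from that work, patching errors in batches and testing learners on step functions. We arrange them so that each direction is a single division with remainder, covering all the criteria and all the bounds at once.

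Section 5 shows that a machine reliable on the recursive functions can be made to propose, on each of them, almost only total programs. Section 6 proves the separations.

* Theorem 17 of [5] was proved with a simple set, a three-track coding and a stage construction that invokes the recursion theorem at each stage. Theorem 4 below needs none of these. Its witness is the class of finite variants of running times.
* Theorem 22 and Corollary 9 of [5] came from two separate cancellation constructions. Each used a recursion theorem and built a three-argument complexity bound, and the second also needed a theorem of [4]. Here both follow from Lemma 1, whose point is that $f(x)=\varphi_x(x)$ whenever $x$ is a program for $f$.

Section 7 answers the two questions that close [5].

## 2 Preliminaries

$N$ is the set of natural numbers. The symbol $*$ satisfies $n<*$ for all $n\in N$, and "at most $*$" means "finitely many". The letters $a,b,a',b'$ range over $N\cup\{*\}$. $\mathcal T$ is the class of total functions from $N$ to $N$, and $\mathcal R$ is the class of recursive ones. For partial functions, $\eta=^a\theta$ means that $\eta$ and $\theta$ differ on at most $a$ arguments. An argument on which exactly one is defined counts as a difference.

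The letters $\rho,\sigma,\tau$ denote finite strings of numbers, which we regard as finite functions and code effectively by numbers. We write $|\sigma|$ for length, $\subseteq$ for extension, $\subset$ for proper extension, and $f[n]$ for $f(0)\cdots f(n-1)$. Juxtaposition is concatenation, $v^n$ is $n$ copies of $v$, and $v^\infty$ is infinitely many.

Fix an acceptable programming system $\varphi$ and a complexity measure $\Phi$ for it [3, 14]. Thus $\Phi_i$ has the same domain as $\varphi_i$, and "$\Phi_i(x)=y$" is decidable. Both properties survive replacing $\Phi_i$ by $\Phi_i+\varphi_i$, so we assume $\Phi_i\ge\varphi_i$. Let $W_e$ be the domain of $\varphi_e$, and let $W_{e,t}=\{x\le t\mid \Phi_e(x)\le t\}$.

From recursion theory we need only the s-m-n theorem and padding. By padding, every recursive function has infinitely many programs, and there is a recursive sequence $z_0,z_1,\ldots$ of distinct programs for $0^\infty$.

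## 3 Learning Paradigms

The notions in this section are those of [5].

### 3.1 Explanatory and Behaviorally Correct Identification

A *machine* $\mathbf M$ is a recursive map from strings to $N\cup\{?\}$ which, having output a number on a string, outputs numbers on all its extensions. It *converges* on $f$ to $p\in N$ if $\mathbf M(f[n])=p$ for almost all $n$. If there is no such $p$, it *diverges* on $f$. A *mind change* is an $n$ with $?\ne\mathbf M(f[n])\ne\mathbf M(f[n+1])$.

**Definition 1** [1, 4, 6, 9]

(a) $\mathbf M$ $\mathbf{Ex}^a_b$-*identifies* $f$ if it converges on $f$, with at most $b$ mind changes, to some $p$ with $\varphi_p=^a f$.

(b) $\mathbf M$ $\mathbf{Bc}^a$-*identifies* $f$ if, for almost all $n$, $\mathbf M(f[n])$ is a program $p$ with $\varphi_p=^a f$.

$\mathbf{Ex}^a_b$ and $\mathbf{Bc}^a$ consist of the classes of functions that one machine identifies in the respective sense. An omitted $a$ is $0$, and an omitted $b$ is $*$.

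### 3.2 Popperian and Reliable Identification

**Definition 2** [4, 5, 13]

(a) $\mathbf M$ is *Popperian* on $f$ if, for all $n$, $\mathbf M(f[n])$ is $?$ or a program for a total function. It is $*$-*Popperian* on $f$ if this holds for almost all $n$.

(b) $\mathbf M$ is $\mathbf{Ex}^a$-*reliable* on $f$ if it either diverges on $f$ or $\mathbf{Ex}^a$-identifies $f$. *Reliable* means $\mathbf{Ex}^0$-reliable.

A prefix on the name of a learning class restricts the identifying machine as follows.

| Prefix | The machine must be |
|---|---|
| $\mathbf P$ | Popperian on all of $\mathcal T$ |
| $\mathbf T$ | Popperian on the class being identified |
| $\mathbf P^*_{\mathcal C}$ | $*$-Popperian on all of $\mathcal C$ |
| $\mathbf R_{\mathcal C}$ (before $\mathbf{Ex}^a_b$) | $\mathbf{Ex}^a$-reliable on all of $\mathcal C$ |

## 4 Relating Anomalies with Mind Changes

**Theorem 1** [5, Corollary 2] *Suppose that one of the following holds:*

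* $\mathbf I=\mathbf{PEx}$ *and* $\mathbf J\in\{\mathbf{PEx},\mathbf{TEx},\mathbf P^*_{\mathcal T}\mathbf{Ex},\mathbf P^*_{\mathcal R}\mathbf{Ex},\mathbf{Ex}\}$;
* $\mathbf I=\mathbf P^*_{\mathcal T}\mathbf{Ex}$ *and* $\mathbf J\in\{\mathbf P^*_{\mathcal T}\mathbf{Ex},\mathbf P^*_{\mathcal R}\mathbf{Ex},\mathbf{Ex}\}$;
* $\mathbf I\in\{\mathbf{TEx},\mathbf P^*_{\mathcal R}\mathbf{Ex}\}$ *and* $\mathbf J\in\{\mathbf I,\mathbf{Ex}\}$.

*Then $\mathbf I^a_b\subseteq\mathbf J^{a'}_{b'}$ if and only if*

(a) $b\le b'$, *and*

(b) $a'=*$, *or* $b'=*$, *or* $a\in N$ *and* $\dfrac{b'+1}{b+1}\ge\left\lceil\dfrac{a+1}{a'+1}\right\rceil$.

PROOF. With equal bounds throughout, the definitions give $\mathbf{PEx}\subseteq\mathbf I\subseteq\mathbf J\subseteq\mathbf{Ex}$. So it suffices to prove $\mathbf I^a_b\subseteq\mathbf I^{a'}_{b'}$ when the conditions hold, and $\mathbf{PEx}^a_b\not\subseteq\mathbf{Ex}^{a'}_{b'}$ when they fail. Note that $\lceil (a+1)/d\rceil=\lfloor a/d\rfloor+1$ for $a\in N$ and $d\ge1$.

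*Sufficiency.* If $a'=*$, the inclusion is immediate from (a). Otherwise put $d=a'+1$, and let $\mathbf M$ witness $\mathcal C\in\mathbf I^a_b$.

On $f[n]$, the machine $\mathbf M'$ outputs $?$ if $\mathbf M$ does. Otherwise let $p=\mathbf M(f[n])$. Say that an error $\varphi_p(x){\downarrow}\ne f(x)$ is *discovered* at time $\max(x+1,\Phi_p(x))$. List the errors discovered by time $n$ in order of discovery, breaking ties by size. If $a$ is finite, keep at most the first $a$ entries. Write the length of the list as
$$qd+r,\qquad 0\le r<d.$$
Then $\mathbf M'$ outputs $p$ with the first $qd$ listed errors corrected by a table. The output depends only on $p$ and the table.

The corrections do not change the domain of $\varphi_p$, so $\mathbf M'$ obeys the same Popperian restriction as $\mathbf M$. Let $f\in\mathcal C$. Under each of the four restrictions, the final program of $\mathbf M$ on $f$ is total. Hence all its errors are eventually listed, and $\mathbf M'$ converges to a program with $r\le a'$ errors.

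If $b'=*$ we are done. Otherwise $a$ and $b$ are finite. The conjectures of $\mathbf M$ on $f$ form at most $b+1$ constant runs. Within each run, $q$ is nondecreasing and at most $\lfloor a/d\rfloor$, and $\mathbf M'$ changes its output only when $q$ grows. So the conjectures of $\mathbf M'$ form at most $(b+1)(\lfloor a/d\rfloor+1)\le b'+1$ constant runs.

*Necessity.* Suppose (a) or (b) fails. Then $b'$ is finite, and there are integers $k\ge1$ and $d\ge0$ with
$$(k-1)d\le a,\qquad \left\lfloor\frac{b'+1}{k}\right\rfloor\le b,\qquad [\,k=1\ \text{ or }\ d>a'\,].\tag{1}$$
Indeed, if (a) fails, take $k=1$ and $d=0$. Otherwise take $d=a'+1$, with $k=\lfloor a/d\rfloor+1$ if $a$ is finite and $k=b'+2$ if $a=*$.

Let $\mathbf L$ be the following Popperian machine. It starts with $?$. Whenever the data $\sigma$ end in a positive value $v$ larger than all earlier values, it switches to a program for $\sigma v^\infty$. At all other times it repeats its last output.

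Put $v_s=1+\lfloor s/k\rfloor$. For positive integers $n_0,n_1,\ldots$, to be chosen below, put
$$f_s=0^dv_0^{n_0}\;0^dv_1^{n_1}\cdots 0^dv_{s-1}^{n_{s-1}}\;0^dv_s^{\infty}.$$
If $s=qk+r$ with $0\le r<k$, then $\mathbf L$ makes $q$ mind changes on $f_s$, and its final program errs exactly on the last $r$ blocks $0^d$. By (1), $\mathbf L$ therefore $\mathbf{Ex}^a_b$-identifies $f_s$ for all $s\le b'+1$, however the $n_i$ are chosen.

Suppose $\mathbf M$ $\mathbf{Ex}^{a'}_{b'}$-identifies all these functions, and let $p_s$ denote its final program on $f_s$. Choose $n_0,\ldots,n_{b'}$ in turn. Given $f_s$, take $n_s$ so large that the initial segment
$$\sigma_s=0^dv_0^{n_0}\cdots0^dv_s^{n_s}$$
of $f_s$ covers all errors of $p_s$ and has $\mathbf M(\sigma_s)=p_s$.

Beyond $\sigma_s$, the program $p_s$ computes the constant $v_s$, whereas $f_{s+1}$ continues with $0^dv_{s+1}^\infty$. So $p_s$ makes at least $d$ errors on $f_{s+1}$, and infinitely many if $k=1$. By (1), $p_{s+1}\ne p_s$. On $f_{b'+1}$ the machine $\mathbf M$ outputs $p_0,\ldots,p_{b'+1}$ in this order. It thus makes at least $b'+1$ mind changes, a contradiction. ∎

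## 5 Relating Reliable Machines with Popperian Machines

The next proof uses *amalgamation* [6, 8], the technique by which a recursive function is learned from an upper bound on one of its programs. What we add is that a reliable machine supplies such a bound even when it fails, since it then changes its mind arbitrarily often or never conjectures at all.

For a finite set $S$, let $\mathrm{race}(S)$ be a program, computed from $S$, which on input $x$ dovetails the computations $\varphi_j(x)$ for $j\in S$ and returns the first value found. It is total if some member of $S$ is total.

**Theorem 2** $\mathbf R_{\mathcal R}\mathbf{Ex}\subseteq\mathbf P^*_{\mathcal R}\mathbf{Ex}$.

PROOF. Let $\mathbf M$ be reliable on $\mathcal R$. On $f[n]$, the machine $\mathbf M'$ outputs $?$ if $\mathbf M$ does. Otherwise it outputs $\mathrm{race}(S_n)$, where
$$k_n=\mathbf M(f[n])+(\text{the number of mind changes of }\mathbf M\text{ so far}),$$
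$$S_n=\{j\le k_n\mid\text{no }x<n\text{ has }\Phi_j(x)\le n\text{ and }\varphi_j(x)\ne f(x)\}.$$

Let $f\in\mathcal R$. If $\mathbf M$ outputs only $?$ on $f$, so does $\mathbf M'$. Two cases remain.

*Case 1: $\mathbf M$ changes its mind infinitely often.* Then $k_n\to\infty$, so almost every $S_n$ contains a program for $f$. Hence almost every output of $\mathbf M'$ is total.

*Case 2: $\mathbf M$ converges.* Then $k_n$ settles on some $k$, and $S_n$ settles on $\{j\le k\mid\varphi_j\subseteq f\}$. By reliability this set contains a program for $f$, namely the limit of $\mathbf M$. Hence $\mathbf M'$ converges to a program for $f$. ∎

## 6 Relating Restrictions on $\mathcal R$ with Restrictions on $\mathcal T$

We begin with the positive side of the contrast. It refines a theorem of Harrington (see [6]) and was obtained in [5] in collaboration with Chen. The original argument is already short, and we repeat it only for completeness.

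**Theorem 3** [5, Theorem 21] $\mathcal R\in\mathbf P^*_{\mathcal R}\mathbf{Bc}^*$.

PROOF. Given $\sigma$, let $j_t$ be the least $j\le|\sigma|$, if any, such that $\Phi_j(y)\le t$ and $\varphi_j(y)=\sigma(y)$ for all $y<|\sigma|$. On input $x$, the program $\mathbf M(\sigma)$ seeks the least $t\ge x$ such that $j_t$ exists and $\Phi_{j_t}(x)\le t$. It returns $\varphi_{j_t}(x)$.

Let $p$ be the least program for $f\in\mathcal R$. If $\sigma\subset f$ is long enough, then $p\le|\sigma|$ and no $\varphi_j$ with $j<p$ extends $\sigma$. Then $j_t=p$ for all large $t$. So $\mathbf M(\sigma)$ halts on every $x$ and returns $f(x)$ for all large $x$. ∎

The witness in the next theorem is classical: running times are reliably learnable by enumeration [4, 9]. The negative half is a Baire category argument, of a kind familiar in this subject [2, 7]. A form of its first step is implicit in the stage construction of [5].

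**Theorem 4** [5, Theorems 17 and 43] *The class*
$$\mathcal A=\{f\in\mathcal R\mid(\exists i)[f=^*\Phi_i]\}$$
*belongs to $\mathbf R_{\mathcal T}\mathbf{Ex}$ and to $\mathbf P^*_{\mathcal R}\mathbf{Ex}$, but not to $\mathbf P^*_{\mathcal T}\mathbf{Bc}^*$.*

PROOF. List effectively, as $\theta_0,\theta_1,\ldots$, the partial functions obtained by overwriting the beginning of some $\Phi_i$ with some string. The list includes every member of $\mathcal A$. The relation $\sigma\subseteq\theta_j$ is decidable, and every $\sigma$ satisfies it for some $j$.

On $\sigma$, output a fixed program for $\theta_j$, where $j$ is least with $\sigma\subseteq\theta_j$. On a member of $\mathcal A$ this $j$ is nondecreasing and bounded, so the machine converges. Whenever it converges on a total $f$, its limit agrees with every $f[n]$ and so computes $f$. Thus $\mathcal A\in\mathbf R_{\mathcal T}\mathbf{Ex}$, and Theorem 2 gives $\mathcal A\in\mathbf P^*_{\mathcal R}\mathbf{Ex}$.

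Now let $\mathbf M$ be $*$-Popperian on $\mathcal T$. Call $\tau$ *bad* if $\mathbf M(\tau)$ is a program for a nontotal function. Some $\sigma$ has no bad proper extension. Otherwise there would be an infinite increasing chain of bad strings, and $\mathbf M$ would not be $*$-Popperian on its union. So the function
$$h(x)=1+\sum_{\tau}\varphi_{\mathbf M(\tau)}(x)$$
is recursive, where $\tau$ ranges over the strings $\tau\supset\sigma$ with code at most $x$ and $\mathbf M(\tau)\neq{?}$.

Say $h=\varphi_i$, and let $f\in\mathcal A$ be $\Phi_i$ overwritten with $\sigma$. Then $f\ge h$ almost everywhere. But every program that $\mathbf M$ outputs on $f$ after $\sigma$ computes a function smaller than $h$ almost everywhere. So $\mathbf M$ does not $\mathbf{Bc}^*$-identify $f$. ∎

**Corollary 1** [5, Corollary 4] $\mathcal R\notin\mathbf P^*_{\mathcal T}\mathbf{Bc}^*$.

The remaining separations need a class that is learnable without mind changes. The machines to be defeated visibly fail on every *nonrecursive* function, so it is enough to transfer that failure to a member of the class.

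Call a property of total functions $\Pi_2$ if, for some $e$, it holds of exactly those $f$ with
$$(\forall s)(\exists n)\,[\langle s,f[n]\rangle\in W_e].\tag{2}$$
For example, "$P(l,f)$ holds for infinitely many $l$" is $\Pi_2$ whenever $P$ is semidecidable with $f$ as oracle. To see this, enumerate $\langle s,\sigma\rangle$ when $\sigma$ suffices to verify $P$ for some $l\ge s$.

The construction below is a finite extension argument that avoids the diagonal values $\varphi_x(x)$. Avoiding these values is the standard way of excluding recursive functions, as in Kleene's tree (see [12]). The resulting machine refutes the recursive functions it does not learn, in the manner studied in [11].

**Lemma 1** *There is a class $\mathcal B\in\mathbf P^*_{\mathcal R}\mathbf{Ex}^0_0\cap\mathbf R_{\mathcal R}\mathbf{Ex}^0_0$ such that every $\Pi_2$ property that holds of all nonrecursive total functions holds of some member of $\mathcal B$.*

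PROOF. Effectively in $e$ we define strings $\rho_0\subseteq\rho_1\subseteq\cdots$. Let $\rho_0$ consist of the single value $e$, and set a counter $s$ to $0$.

> Begin stage $t$
>
> Look for a string $\tau\supset\rho_t$, with code at most $t$, such that
>
> (i) $\langle s,\tau[n]\rangle\in W_{e,t}$ for some $n\le|\tau|$, and
>
> (ii) $\tau(x)\ne\varphi_x(x)$ whenever $|\rho_t|\le x<|\tau|$ and $\Phi_x(x)\le t$.
>
> If there is one, let $\rho_{t+1}$ be the one with least code and add $1$ to $s$. Otherwise let $\rho_{t+1}=\rho_t$.
>
> End stage $t$

Let $\psi_e=\bigcup_t\rho_t$, which is either finite or total. Let $\mathcal B$ consist of the total $\psi_e$.

Suppose (2) holds of all nonrecursive total functions. We claim that the counter grows without bound. Otherwise it has a final value $s$, and $\psi_e$ is finite. Extend $\psi_e$ to a total $g$ such that, at every new argument $x$, $g(x)\ne\varphi_x(x)$ if the latter is defined. No new argument is a program for $g$, so by padding $g$ is nonrecursive. Hence $\langle s,g[n]\rangle\in W_e$ for some $n$. A fixed, sufficiently long initial segment of $g$ then qualifies as $\tau$ at all late stages, a contradiction. So $\psi_e$ is total, and by (i) it satisfies (2).

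It remains to learn $\mathcal B$. Given $f$, run the construction for $e=f(0)$. Say that $(x,t)$ *refutes* $f$ if either

1. $x<|\rho_t|$ and $f(x)\ne\rho_t(x)$, or
2. $x\ge|\rho_t|$, $\Phi_x(x)\le t$ and $f(x)=\varphi_x(x)$.

If $f=\psi_e$, then no pair refutes $f$. Clause 1 plainly fails. Clause 2 fails because a value at $x\ge|\rho_t|$ is assigned at stage $t$ or later, subject to (ii).

If $f$ is recursive and $f\ne\psi_e$, then some pair refutes $f$. When $\psi_e$ is total, clause 1 applies. When $\psi_e$ is finite, take a program $x$ for $f$ outside the domain of $\psi_e$. Then clause 2 applies with $t=\Phi_x(x)$.

Let $\mathbf M(f[0])={?}$. For $n>0$, let $\mathbf M(f[n])$ be $z_n$ if a pair with $x,t<n$ refutes $f$, and a fixed program for $\psi_{f(0)}$ otherwise. On a member of $\mathcal B$, this machine makes a single, correct conjecture. On any other recursive function it outputs $z_n$ for almost all $n$, so it diverges and almost all its outputs are total. ∎

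**Theorem 5** *The class $\mathcal B$ belongs neither to $\bigcup_{m\in N}\mathbf P^*_{\mathcal T}\mathbf{Bc}^m$ nor to $\mathbf R_{\mathcal T}\mathbf{Ex}^*$.*

PROOF. A nonrecursive total function differs infinitely often from every $\varphi_p$. So if $\mathbf M$ is $*$-Popperian on $\mathcal T$, every nonrecursive total $f$ has the following $\Pi_2$ property:

> for infinitely many $l$, either $\mathbf M(f[l])={?}$, or $\varphi_{\mathbf M(f[l])}(x){\downarrow}\ne f(x)$ for at least $m+1$ arguments $x$.

Likewise, if $\mathbf M$ is $\mathbf{Ex}^*$-reliable on $\mathcal T$, every nonrecursive total $f$ has the following $\Pi_2$ property:

> for infinitely many $l$, either $\mathbf M(f[l])={?}$, or $\mathbf M(f[l])\ne\mathbf M(f[l+1])$.

In each case Lemma 1 gives a member of $\mathcal B$ with the same property. The machine fails to $\mathbf{Bc}^m$-identify it in the first case, and fails to $\mathbf{Ex}^*$-identify it in the second. ∎

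**Corollary 2** [5, Theorems 22 and 42, Corollary 9] *For every $m\in N$, each of*
$$\mathbf P^*_{\mathcal R}\mathbf{Ex}^0_0-\mathbf P^*_{\mathcal T}\mathbf{Bc}^m,\qquad \mathbf P^*_{\mathcal R}\mathbf{Ex}^0_0-\mathbf R_{\mathcal T}\mathbf{Ex}^*,\qquad \mathbf R_{\mathcal R}\mathbf{Ex}^0_0-\mathbf R_{\mathcal T}\mathbf{Ex}^*$$
*is nonempty.*

Here one class serves for all three differences and all $m$. The weaker separation $\mathbf R_{\mathcal T}\mathbf{Ex}\ne\mathbf R_{\mathcal R}\mathbf{Ex}$ predates [5] and is usually credited to Grabowski [10].

## 7 Two Questions on Reliable Classes

For $\mathcal C\in\{\mathcal R,\mathcal T\}$, Open Question 1 of [5] asks whether $\mathbf R_{\mathcal C}\mathbf{Ex}-\mathbf P^*_{\mathcal R}\mathbf{Ex}$ is nonempty. Theorem 2 shows that it is empty.

Open Question 2 asks the same of $\mathbf R_{\mathcal C}\mathbf{Ex}^a-\mathbf P^*_{\mathcal R}\mathbf{Bc}^m$. Since $\mathbf R_{\mathcal C}\mathbf{Ex}^a\subseteq\mathbf R_{\mathcal R}\mathbf{Ex}^*$, the following theorem shows that this difference is empty too.

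**Theorem 6** $\mathbf R_{\mathcal R}\mathbf{Ex}^*\subseteq\mathbf P^*_{\mathcal R}\mathbf{Bc}$.

PROOF. Let $\mathbf M$ be $\mathbf{Ex}^*$-reliable on $\mathcal R$, and define $S_n$ as in the proof of Theorem 2. On $f[n]$, output $?$ if $\mathbf M$ does. Otherwise output a program that copies $f$ below $n$ and follows $\mathrm{race}(S_n\cup\{\mathbf M(f[n])\})$ elsewhere.

Let $f\in\mathcal R$, and assume that $\mathbf M$ makes some conjecture on $f$. If $\mathbf M$ changes its mind infinitely often, almost every $S_n$ contains a program for $f$, so almost every output is total. If $\mathbf M$ converges to $p$, then $\varphi_p=^*f$ by reliability. For all large $n$, the program $p$ is then correct from $n$ on, and $\varphi_j\subseteq f$ for every $j\in S_n$. So almost every output computes $f$. ∎

## References

[1] J. M. Barzdin. Two theorems on the limiting synthesis of functions. *Theory of Algorithms and Programs*, Latvian State University, 210:82–88, 1974. In Russian.

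[2] G. Belot. Absolutely no free lunches! arXiv:2005.04791, 2020.

[3] M. Blum. A machine-independent theory of the complexity of recursive functions. *Journal of the ACM*, 14:322–336, 1967.

[4] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[5] J. Case, S. Jain, and S. Ngo Manguelle. Refinements of inductive inference by Popperian and reliable machines. *Kybernetika*, 30:23–52, 1994. Results are cited by their numbers in the manuscript dated May 12, 2012.

[6] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.

[7] L. Fortnow, R. Freivalds, W. Gasarch, M. Kummer, S. Kurtz, C. Smith, and F. Stephan. On the relative sizes of learnable sets. *Theoretical Computer Science*, 197:139–156, 1998.

[8] R. Freivalds and R. Wiehagen. Inductive inference with additional information. *Elektronische Informationsverarbeitung und Kybernetik*, 15:179–185, 1979.

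[9] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[10] J. Grabowski. Starke Erkennung. In *Strukturerkennung diskreter kybernetischer Systeme*, Seminarberichte 82. Sektion Mathematik, Humboldt-Universität zu Berlin, 1986.

[11] S. Jain, E. Kinber, R. Wiehagen, and T. Zeugmann. Learning recursive functions refutably. In *Algorithmic Learning Theory (ALT 2001)*. Springer, 2001.

[12] C. Jockusch and R. Soare. $\Pi^0_1$ classes and degrees of theories. *Transactions of the American Mathematical Society*, 173:33–56, 1972.

[13] E. Minicozzi. Some natural properties of strong identification in inductive inference. *Theoretical Computer Science*, 2:345–360, 1976.

[14] H. Rogers. *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, New York, 1967.
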